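\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Regret Bound for Hierarchical Constrained Bandits, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical constrained bandits, introduced by Baheri, model decisions made in several levels with a cost constraint at each level. The main theorem of that work bounds the regret of the HC-UCB algorithm by $O(\sqrt{dT\log(\lambda+T/d)}+d\sqrt T\log(1/\delta))$. We prove this theorem in a few lines, with no confidence sets and no potential argument. The proof is short because the model is degenerate: its mean reward does not depend on the action. We also show that every correct proof must use this degeneracy. Once rewards depend on the action, the bound is false for fixed $\delta$, even with two actions and no noise. For that broader model we give a self-contained proof, assembled from known ideas, that the bound holds when $\delta$ is polynomially small in $T/d$. In fixed dimension, this restriction is necessary.
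\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner sees a context, takes an action and receives a noisy reward. Its regret is the reward it loses relative to the best actions. In the hierarchical constrained bandit (HCB) problem of Baheri \cite{baheri}, an action is built in $H$ levels, and each level has a cost whose mean should stay below a threshold. The main result there \cite[Theorem 1]{baheri} assumes contexts in the unit ball of $\R^d$ and mean rewards and costs in $[0,1]$. It states that, with probability at least $1-\delta$, the HC-UCB algorithm with regularization $\lambda>0$ has regret
\begin{equation}\label{eq:claim}
R_T\le O(B),\qquad B=\sqrt{dT\log(\lambda+T/d)}+d\sqrt T\log(1/\delta).
\end{equation}
A new proof of \eqref{eq:claim} has to deal with two issues.

\begin{enumerate}
\item \textbf{The Model:} The mean reward is defined in \cite[Section 2]{baheri} as $x_t^\top\theta_r$, where the context $x_t$ is revealed before the action is chosen. The action does not enter this formula. The proof in \cite{baheri}, however, attaches a parameter to the chosen action, so dependence on the action was presumably intended. We treat both models.

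\item \textbf{The Rate:} The proof in \cite{baheri} quotes the LinUCB analysis, which gives order $d\sqrt T\log T$, and then replaces this quantity by $O(B)$. For fixed $\delta$, that last step is invalid. Shortening the LinUCB analysis therefore cannot prove \eqref{eq:claim}.
\end{enumerate}

\head{Related Work.} We know of no argument for \eqref{eq:claim} other than the one in \cite{baheri}. The analysis it relies on comes from Dani, Hayes and Kakade \cite{dani} and Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{abbasi}, and combines a confidence ellipsoid with the elliptical potential lemma. The shortest derivation of the ellipsoid that we know integrates a likelihood ratio against a Gaussian prior. It is presented by Kirschner, Krause, Meziu and Mutn\'y \cite{kirschner}, building on \cite{robbins,waudby,neiswanger,flynn}. Optimism about both rewards and constraints was analyzed for linear bandits by Gangrade, Chen and Saligrama \cite{gangrade}.

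On the negative side, Li, Wang and Zhou \cite{li} proved that every algorithm has worst-case expected regret $\Omega(d\sqrt{T\log T})$ for large $T$, when the action sets are exponentially large and change over time. They also showed that geometrically growing features make the elliptical potential lemma tight, and our counterexample borrows this device. Xu \cite{xu} gives an example in dimension $d=T$ in which a version of LinUCB explores too much. For fixed action sets that are smooth and strongly convex, Ben Yahmed et al.\ \cite{benyahmed} improve the LinUCB rate by nearly a factor $\sqrt{\log T}$. Their assumption excludes the finite action sets of the HCB problem.

\head{Our Contributions.}
\begin{enumerate}
\item We prove \eqref{eq:claim} in the model for which it is stated (Theorem~\ref{thm:main}). The proof needs neither of the two standard tools, nor the assumptions on the low level made inside the proof in \cite{baheri}.

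\item For action-dependent rewards we obtain \eqref{eq:claim} only for polynomially small $\delta$ (Theorem~\ref{thm:upper}), and we claim no new method for this part. We then show that the unrestricted statement is false in that model (Theorem~\ref{thm:lower}).
\end{enumerate}

\head{Paper Organization.} Section 2 describes the two models and the algorithm. Section 3 proves the three theorems, independently of one another. Section 4 concludes.

\section{Methodology}

\head{Problem Formulation.} In round $t=1,\dots,T$, the learner sees $x_t\in\R^d$ with $\|x_t\|_2\le1$ and picks $a_t=(a_t^{(1)},\dots,a_t^{(H)})$ from a finite set. It then observes a reward $r_t$ and costs $c_t^{(1)},\dots,c_t^{(H)}$. The \emph{stated model} of \cite{baheri} is
\begin{equation}\label{eq:model}
\E[r_t\mid x_t,a_t]=x_t^\top\theta_r,\qquad
\E[c_t^{(h)}\mid x_t,a_t^{(1:h)}]=x_t^\top\theta_c^{(h)},
\end{equation}
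with unknown parameter vectors.

To let the action matter, write $y_t^{(0)}=r_t$ and $y_t^{(h)}=c_t^{(h)}$. In the \emph{action-dependent model}, each action $a$ has features $\phi_t^{(h)}(a)$ in the unit ball of $\R^d$, revealed at the start of the round, and
\[
y_t^{(h)}=\phi_t^{(h)}(a_t)^\top\theta^{(h)}+\eta_t^{(h)},\qquad h=0,\dots,H.
\]
The stated model is the case $\phi_t^{(h)}(a)=x_t$. Giving each of $K$ actions its own parameter is also a special case, in dimension $Kd$: place $x_t$ in the block of coordinates belonging to the action.

Let $\mathcal F_t$ contain everything up to and including the choice of $a_t$. In both models the noise is sub-Gaussian, with the unit scale implicit in the confidence radii of \cite{baheri}:
\begin{equation}\label{eq:noise}
\E\big[e^{z\eta_t^{(h)}}\mid\mathcal F_t\big]\le e^{z^2/2}\qquad\text{for all }z\in\R.
\end{equation}
An action is \emph{feasible} if its mean cost at each level $h$ is at most a threshold $\tau^{(h)}$. For regret to be defined, each round must have a feasible action. Let $\mu_t(a)\in[0,1]$ be the mean reward of $a$, let $a_t^*$ maximize it among feasible actions, and set
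\[
R_T=\sum_{t=1}^T\big(\mu_t(a_t^*)-\mu_t(a_t)\big),\qquad
\widetilde R_T=\sum_{t=1}^T\big(\mu_t(a_t^*)-r_t\big).
\]
Adding and subtracting the best mean reward available after the choice $a_t^{(1)}$ splits $R_T$ into a high-level and a low-level regret, as in \cite{baheri}. We include $\widetilde R_T$ because the proof of \cite[Theorem 5]{baheri} measures regret by observed rewards. When comparing a bound with $B$ we take $T\ge2d$, so that $\log(\lambda+T/d)\ge\log2$.

Write $\|u\|_V^2=u^\top Vu$ and $\phi_s^{(h)}=\phi_s^{(h)}(a_s)$. A round of HC-UCB has three parts.

\head{1. Parameter Estimation:} For each $h$, let $\hat\theta_t^{(h)}$ minimize $\ell_t^{(h)}$, where
\[
\ell_t^{(h)}(u)=\lambda\|u\|_2^2+\sum_{s<t}\big(y_s^{(h)}-u^\top\phi_s^{(h)}\big)^2,\qquad
V_t^{(h)}=\lambda I+\sum_{s<t}\phi_s^{(h)}\phi_s^{(h)\top}.
\]

\head{2. Confidence Interval Construction:} Given a radius $\beta_t$, assign to signal $h$ of action $a$ the interval with endpoints
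\[
\phi_t^{(h)}(a)^\top\hat\theta_t^{(h)}\pm\beta_t\,\|\phi_t^{(h)}(a)\|_{(V_t^{(h)})^{-1}}.
\]
If $\|\theta^{(h)}\|_2\le S$ for all $h$, the standard choice is
\begin{equation}\label{eq:radius}
\beta_t=\sqrt\lambda\,S+\sqrt{dL_t+2\log\frac{H+1}{\delta}},\qquad L_t=\log\Big(1+\frac{t}{\lambda d}\Big).
\end{equation}
This is the radius in the proof of \cite[Theorem 2]{baheri}, with $\delta$ shared among $H+1$ signals.

\head{3. Action Selection:} Call $a$ \emph{admissible} if, for every $h\ge1$, the lower endpoint of its cost interval is at most $\tau^{(h)}$. Let $U_t(a)$ be the upper endpoint of its reward interval. At each level, choose the component that has the admissible completion with the largest $U_t$. The resulting action maximizes $U_t$ among admissible actions. If no action is admissible, play any action. In the stated model this is the rule of \cite{baheri}; the use of completions is our extension of it to action-dependent features.

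\section{Theoretical Results}

We first prove the main theorem of \cite{baheri}. The other two theorems determine how much of it carries over to the action-dependent model.

\begin{theorem}\label{thm:main}
\textbf{(Regret Bound in the Stated Model):} Under \eqref{eq:model}, every algorithm, and in particular HC-UCB with any $\lambda$ and any radii, has $R_T=0$. Moreover, for $T\ge2d$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\widetilde R_T\le\sqrt{2T\log(1/\delta)}\le B.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:model}, $\mu_t(a_t^*)=x_t^\top\theta_r=\mu_t(a_t)$ in every round. Hence $R_T=0$, which proves \eqref{eq:claim}.

It follows that $\widetilde R_T=-\sum_t\eta_t^{(0)}$, so \eqref{eq:noise} gives $\E e^{z\widetilde R_T}\le e^{Tz^2/2}$. For $q>0$, Markov's inequality with $z=q/T$ yields $P(\widetilde R_T>q)\le e^{-q^2/(2T)}$. Take $q=\sqrt{2T\log(1/\delta)}$, and note that $q\le\sqrt T\,(\tfrac12+\log(1/\delta))\le B$.
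\end{proof}

\head{Remarks:}

\noindent 1) The proof allows any number of levels and actions. The proof in \cite{baheri} treats two levels, assumes $m\le d$ low-level actions, and assumes that the low-level regret is $O(\sqrt{mT\log(T/\delta)})$.

\noindent 2) One could instead give the low level a separate objective outside \eqref{eq:model} and keep those assumptions. The high-level regret is still zero, and the assumed low-level regret is of order at most $\sqrt{dT\log(T/d)}+\sqrt{dT\log d}+\sqrt{dT\log(1/\delta)}$. This is $O(B)$ once $T\ge d^2$ or $\delta\le1/2$.

\head{Implication.} The bound \eqref{eq:claim} holds as stated, with constant $1$ and for both notions of regret. Since it holds for every algorithm, it says nothing about the ability of HC-UCB to learn. That question requires the action-dependent model.

\begin{theorem}\label{thm:upper}
\textbf{(Regret Bound for Action-Dependent Rewards):} In the action-dependent model, suppose $\|\theta^{(h)}\|_2\le S$ for all $h$. With probability at least $1-\delta$, HC-UCB with radius \eqref{eq:radius} satisfies
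\[
R_T\le\beta_T\sqrt{5dTL_T}\qquad\text{for all }T\ge1.
\]
In particular, for each $c>0$, the bound \eqref{eq:claim} holds whenever $T\ge2d$ and $\delta\le(d/T)^c$, with a constant depending only on $c,\lambda,S,H$.
\end{theorem}

\begin{proof}
We use Ville's inequality \cite{ville}: a nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $P(\sup_tM_t\ge q)\le\E M_1/q$ for $q>0$. Fix a signal $h$, drop the superscript, and put $D_t=\det(V_t/\lambda)$. The trace of $V_{t+1}/\lambda$ is at most $d+t/\lambda$, so the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:det}
\log D_{t+1}\le dL_t.
\end{equation}

\head{Step 1: The intervals are valid.} Since $\ell_t(u)=\ell_t(\hat\theta_t)+\|u-\hat\theta_t\|_{V_t}^2$, a Gaussian integral gives
\[
M_t:=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\R^d}e^{(\ell_t(\theta)-\ell_t(u))/2}\,du
=D_t^{-1/2}\exp\Big(\tfrac12\|\hat\theta_t-\theta\|_{V_t}^2\Big).
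\]
Round $t$ multiplies the integrand by $e^{z\eta_t-z^2/2}$, where $z=\phi_t^\top(u-\theta)$ is $\mathcal F_t$-measurable. By \eqref{eq:noise} and Tonelli's theorem, $M_t$ is a supermartingale, and $M_1\le e^{\lambda S^2/2}$. Ville's inequality and \eqref{eq:det} show that, except with probability $\delta/(H+1)$,
\[
\|\hat\theta_t-\theta\|_{V_t}^2\le\lambda S^2+\log D_t+2\log\frac{H+1}{\delta}\le\beta_t^2\qquad\text{for all }t.
\]
With probability at least $1-\delta$ this holds for all $H+1$ signals. On that event, by Cauchy--Schwarz, every interval contains its true mean.

\head{Step 2: Regret increases the determinant.} Work on that event and take $h=0$. The action $a_t^*$ is feasible, hence admissible. Therefore
\[
\mu_t(a_t^*)\le U_t(a_t^*)\le U_t(a_t)\le\mu_t(a_t)+2\beta_t\|\phi_t\|_{V_t^{-1}}.
\]
Let $\rho_t\in[0,1]$ be the positive part of $\mu_t(a_t^*)-\mu_t(a_t)$. We have $\beta_T\ge1$, and $1+y\ge e^{4y/5}$ on $[0,\frac14]$. So for $t\le T$,
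\[
\frac{D_{t+1}}{D_t}=\det\big(I+V_t^{-1}\phi_t\phi_t^\top\big)=1+\|\phi_t\|_{V_t^{-1}}^2
\ge1+\frac{\rho_t^2}{4\beta_T^2}\ge\exp\Big(\frac{\rho_t^2}{5\beta_T^2}\Big).
\]
Multiplying over $t$ and using $D_1=1$ and \eqref{eq:det} gives $\sum_t\rho_t^2\le5\beta_T^2dL_T$. Thus $R_T\le\sum_t\rho_t\le\beta_T\sqrt{5dTL_T}$.

Finally, if $T\ge2d$ and $\delta\le(d/T)^c$, then $1+L_T=O(\log(1/\delta))$. Hence $\beta_T^2$ and $dL_T$ are both $O(d\log(1/\delta))$, and $R_T\le O(d\sqrt T\log(1/\delta))$.
\end{proof}

\head{Remarks:}

\noindent 1) Step 1 is the likelihood-mixing argument presented in \cite{kirschner}. Step 2 condenses the potential argument of \cite{dani,abbasi}, with constraints handled as in \cite{gangrade}.

\noindent 2) An admissible action need not be feasible, and we make no claim about constraint satisfaction. Since the proof bounds $\sum_t\rho_t$, it takes no credit for extra reward earned by infeasible actions.

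\head{Implication.} For choices such as $\delta=1/T$, the bound \eqref{eq:claim} extends to action-dependent rewards, with no assumption about a separate low-level algorithm. For fixed $d$ and $\delta$, Theorem~\ref{thm:upper} gives $\sqrt T\log T$ where \eqref{eq:claim} asks for $\sqrt{T\log T}$. The next theorem shows that the larger rate is attained.

\begin{theorem}\label{thm:lower}
\textbf{(Failure of the Bound for Action-Dependent Rewards):} Let $\lambda=S=1$ and $T=3n$, with $n$ sufficiently large. Run HC-UCB with any deterministic radii $1\le\beta_1\le\dots\le\beta_T\le T^{1/10}$. There is a noiseless instance, with contexts in $\R^2$ and two actions having separate parameters, on which
\[
R_T\ge\beta_n\sqrt{\tfrac18\,n\log n}
\]
with probability one. In particular, for the radius \eqref{eq:radius}, $R_T/B\to\infty$ as $T\to\infty$ whenever $\log(1/\delta)=o(\log T)$.
\end{theorem}

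\begin{proof}
We first let the algorithm learn the good action. We then choose contexts that keep the bad action uncertain enough to be preferred.

\head{Step 1: The instance.} Put $v=(1,1)/\sqrt2$ and $u=(1,-1)/\sqrt2$. The top level has an action $g$ with reward $x_t^\top v$ and an action $b$ with reward $0$. Their features are $(x_t,0)$ and $(0,x_t)$ in $\R^4$. Every other level has one action. All costs are $0$ and all thresholds are $1$, so both actions are always feasible and admissible.

The matrix $V_t^{(0)}$ is block diagonal, with blocks $G_t$ for $g$ and $W_t$ for $b$. The corresponding estimates are $v-G_t^{-1}v$ and $0$. Since $G_t\succeq I$, we have $|x_t^\top G_t^{-1}v|\le\|x_t\|_{G_t^{-1}}$. As $\beta_t\ge1$, this gives
\begin{equation}\label{eq:indices}
x_t^\top v\le U_t(g)\le x_t^\top v+2\beta_t\|x_t\|_{G_t^{-1}},\qquad
U_t(b)=\beta_t\|x_t\|_{W_t^{-1}}.
\end{equation}

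\head{Step 2: The first $2n$ rounds.} Present the context $(1,0)$ for $n$ rounds and then $(0,1)$ for $n$ rounds. Both blocks stay diagonal, and $U_t(g)\ge1/\sqrt2$. If $b$ has already been played $N$ times on the current context, then $U_t(b)\le\beta_T/\sqrt{N+1}$. So $b$ is played at most $2\beta_T^2\le2(3n)^{1/5}$ times on each context. For large $n$ it follows that
\[
W_{2n+1}\preceq n^{1/4}I,\qquad G_t\succeq\tfrac n4I\quad\text{for all }t>2n.
\]

\head{Step 3: The last $n$ rounds.} Set
\[
w=\sqrt{\frac{\log n}{2n}},\qquad\Delta=\frac{\beta_nw}{2},\qquad x_t=\Delta v+w\|u\|_{W_t}\,u.
\]
Because $u^\top x_t=w\|u\|_{W_t}$, each round multiplies $\|u\|_{W_t}^2$ by at most $1+w^2$. Hence $\|u\|_{W_t}^2\le n^{1/4}e^{nw^2}=n^{3/4}$, and $\|x_t\|_2^2\le\Delta^2+w^2n^{3/4}\le1$ for large $n$. The contexts are therefore allowed, and the mean rewards $\Delta$ and $0$ lie in $[0,1]$.

For large $n$ we also have $w>8/\sqrt n$. By \eqref{eq:indices} and Cauchy--Schwarz,
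\[
U_t(g)\le\Delta+\frac{4\beta_t}{\sqrt n}<\beta_tw=\beta_t\frac{u^\top x_t}{\|u\|_{W_t}}\le U_t(b).
\]
So $b$ is played in all of the last $n$ rounds. Earlier rounds have nonnegative regret, and thus $R_T\ge n\Delta=\beta_n\sqrt{n(\log n)/8}$.

If $\log(1/\delta)=o(\log T)$, the radii \eqref{eq:radius} satisfy the hypothesis for large $T$, and $\beta_n=\Theta(\sqrt{\log T})$. Then $R_T=\Omega(\sqrt T\log T)$, while $B=o(\sqrt T\log T)$.
\end{proof}

\head{Remarks:}

\noindent 1) The conclusion is the same for each radius that appears in \cite{baheri} (in the proofs of its Theorems 1, 2 and 4), whether $d$ is counted as $2$ or as $4$.

\noindent 2) With deterministic tie-breaking the whole run is deterministic, so the contexts can be fixed in advance. Only one level offers a choice, so the example does not depend on how selection across levels is defined.

\head{Implication.} In the action-dependent model with fixed dimension, the condition $\log(1/\delta)=\Omega(\log T)$ of Theorem~\ref{thm:upper} cannot be weakened. Consequently, no proof of \eqref{eq:claim} for all $\delta$ can remain valid when each action has its own parameter. The special form of \eqref{eq:model}, which makes the proof of Theorem~\ref{thm:main} short, is needed for the theorem to be true.

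\section{Conclusions}

The main theorem of \cite{baheri} follows directly from its model, in which all actions have the same mean reward. When rewards depend on the action, the worst-case regret of HC-UCB has order $\sqrt T\log T$ for fixed dimension and confidence level. The stated bound then fails for fixed $\delta$ and holds for polynomially small $\delta$. Our counterexample uses contexts tailored to the algorithm and the horizon. We leave open whether HC-UCB satisfies \eqref{eq:claim} for fixed $\delta$ when the action features are drawn independently in each round from one distribution.

\begin{thebibliography}{99}

\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{baheri} A.~Baheri. Hierarchical upper confidence bounds for constrained online learning. arXiv:2410.17216, 2024.

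\bibitem{benyahmed} A.~Ben Yahmed, M.~Abeille, D.~Janz and C.~Calauz\`enes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

\bibitem{dani} V.~Dani, T.~P.~Hayes and S.~M.~Kakade. Stochastic linear optimization under bandit feedback. \emph{Conference on Learning Theory}, 2008.

\bibitem{flynn} H.~Flynn, D.~Reeb, M.~Kandemir and J.~Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{gangrade} A.~Gangrade, T.~Chen and V.~Saligrama. Safe linear bandits over unknown polytopes. arXiv:2209.13694, 2022.

\bibitem{kirschner} J.~Kirschner, A.~Krause, M.~Meziu and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem{li} Y.~Li, Y.~Wang and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{Conference on Learning Theory}, 2019. arXiv:1904.00242.

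\bibitem{neiswanger} W.~Neiswanger and A.~Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. \emph{Algorithmic Learning Theory}, 2021.

\bibitem{robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{waudby} I.~Waudby-Smith and A.~Ramdas. Confidence sequences for sampling without replacement. \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{xu} Y.~Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

\end{thebibliography}

\end{document}
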